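# MINIMAX SIMULATION EFFORT FOR OPTIMIZATION OVER BINARY NESTED PARTITIONS, UP TO LOGARITHMIC FACTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to logarithmic factors, how the quality of a partition governs the simulation effort needed for global optimization. For an arbitrary performance function on a finite set with a balanced binary nested partition, we define an explicit index $\Phi$ from the order statistics of the regions containing an optimum. A single ordinal method finds an $\varepsilon$-optimal solution with probability at least $3/4$, using effort $\Phi$ times a polynomial in the logarithms of $\Phi$ and of the number of solutions. It requires only that a run of length $t$ have mean squared error $O(1/t)$.

Conversely, consider the functions that have, up to constant factors, no more good solutions in total and no fewer in each region containing the optimum. With Gaussian noise or no noise, no method improves on $\Phi$ by more than logarithmic factors throughout this class. No smoothness is assumed. We deduce a necessary and sufficient condition for a unique optimum to be found with minimax effort polynomial in the depth. We also show that methods which only descend can need polynomially more effort than methods which backtrack.

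## 1 INTRODUCTION

Many methods for simulation-based optimization divide the solution space into nested regions and concentrate their sampling where the results are good. The *nested partitions* (NP) method (Shi and Ólafsson, 2000) is a leading example. Ólafsson and Shi (1999) connected it with *ordinal optimization* (Ho, Sreenivas, and Vakili, 1992; Dai, 1996) and asked how good the partition has to be. They measured quality by the fraction of a region that beats everything outside it, and derived a sample size sufficient for one comparison. This leaves open the total effort, and which property of a partition is actually necessary. Bartlett, Gabillon, and Valko (2019) likewise single out the characterization of difficulty for a given partition as a fundamental problem.

Existing answers are mainly of two kinds. The first assumes smoothness, at least at the optimum, and counts near-optimal regions (Kleinberg, Slivkins, and Upfal, 2008; Bubeck et al., 2011; Grill, Valko, and Munos, 2015; Bartlett, Gabillon, and Valko, 2019). Function-dependent lower bounds are known for Hölder functions (Wang, Balakrishnan, and Singh, 2018) and for certified Lipschitz optimization (Bachoc, Cesari, and Gerchinovitz, 2021; Zhao, 2026). Slivkins (2011) and Jerge and Jana (2026) estimate smoothness by sampling within regions, under conditions that make the variation detectable. The second kind of answer uses no partition and depends only on the sorted performance values (Audibert, Bubeck, and Munos, 2010; Katz-Samuels and Jamieson, 2020; Zhao et al., 2023).

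Here we give an answer for every performance function on a balanced binary partition. We define an index $\Phi$ that equals, up to logarithmic factors, the minimax effort under Gaussian noise over the functions that are about as well partitioned as the given one, or better. One method attains the bound without knowing the function or the noise level. Bounds of both earlier kinds follow, with larger logarithmic factors. So do polynomial bounds for problems on which the smoothness guarantees are no better than enumeration.

The method borrows successive halving (Karnin, Koren, and Somekh, 2013), subsampling at several rates (Li et al., 2018), the trade-off between rank and run length of Bartlett, Gabillon, and Valko (2019), and medians of independent runs (Nemirovsky and Yudin, 1983). Taking a minimax around a reference function follows Wang, Balakrishnan, and Singh (2018). The contributions are the index, a way of combining these devices that attains it, and the construction showing that it is necessary.

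Section 2 defines the problem, the index, and the method. Section 3 proves the bounds and derives their consequences, and Section 4 concludes.

## 2 OPTIMIZATION METHODOLOGY

We minimize an arbitrary function $J:\Theta\to\mathbf R$, where $\Theta=\{0,1\}^D$, $D\ge2$, and $n=|\Theta|=2^D$. A *region* of depth $h$ consists of all solutions with a given prefix of length $h$. Fix a minimizer $\theta^*$, put $J^*=J(\theta^*)$, and let
$$\Theta=\sigma_0\supset\sigma_1\supset\dots\supset\sigma_D=\{\theta^*\}$$
be the regions containing it. For $\varepsilon>0$, a solution is *$\varepsilon$-optimal* if $J(\theta)<J^*+\varepsilon$. We call $1,2,4,\dots$ the *dyadic* numbers and write $\lg$ for $\log_2$.

A simulation run of integer length $t$ at $\theta$ costs $t$ units of effort and returns $L_t(\theta)$. Runs are independent, and for some unknown $s\ge0$,
$$E\big(L_t(\theta)-J(\theta)\big)^2\le s^2/t\qquad\text{for all }\theta,t.\tag{1}$$

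Condition (1) holds for the time average of a discrete-time regenerative process $X_1,X_2,\dots$ with steady-state mean $J(\theta)$, started at a regeneration, under a second moment condition. Let $Z_i$ and $\bar Z_i$ be the sums of $X-J(\theta)$ and $|X-J(\theta)|$ over cycle $i$. Let $\kappa\le t$ be the cycle containing time $t$. Then
$$t\,|L_t(\theta)-J(\theta)|\le\Big|\sum_{i\le\kappa}Z_i\Big|+\bar Z_\kappa .$$
Both terms have second moment at most $tE\bar Z_1^2$, the first by Wald's identity. We may therefore take $s^2=4\max_\theta E\bar Z_1^2$ whenever this is finite.

For lower bounds we use the *Gaussian model*, in which each unit of effort at $\theta$ reveals an independent $N(J(\theta),s^2)$ observation. It satisfies (1), and $s=0$ is the noiseless case.

The effort needed to resolve a difference $x$ is measured by
$$c(x)=\max\{1,s^2/x^2\}\quad(0<x\le\infty),\qquad c(x)=\infty\quad(x\le0).$$

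### 2.1 An Index of Partition Quality

Ordinal optimization describes a problem by its sorted performance values. We need one such curve for each region containing the optimum.

**Definition 1** *Let $v_h(N)$ be the $N$-th smallest value of $J$ on $\sigma_h$, counted with multiplicity. Put $F(k)=\max\{v_0(k),J^*+\varepsilon\}$.*

Suppose that $\ell$ regions of depth $h$ are still in contention, and we sample one solution in every $N$. This gives $\ell|\sigma_h|/N$ points, one of which is likely to be among the $N$ best of $\sigma_h$. To keep that point among the best $m$ or so sample points, we must distinguish it from solutions of overall rank beyond $mN$. Solutions that are already $\varepsilon$-optimal need not be rejected. This suggests the following cost for reducing the number of contenders.

**Definition 2** *For dyadic $\ell\le2^h$ and dyadic $N\le|\sigma_h|$, let*
$$W(h,\ell,N)=\max\Big\{m\,c\big(F(mN)-v_h(N)\big):\ m\text{ dyadic},\ \ell\le m\le\ell|\sigma_h|/N\Big\}.\tag{2}$$

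Partitioning at most doubles the number of contenders, and passing to superregions does not increase it.

**Definition 3** *A* ladder *is a sequence $\ell_0,\dots,\ell_D$ with $\ell_0=1$ and $\ell_{h+1}\in\{\ell_h,2\ell_h\}$. The* effort index *is*
$$\Phi_\varepsilon(J)=\max_{\text{ladders}}\ \min_{h,N}\ W(h,\ell_h,N).\tag{3}$$

Thus $\Phi_\varepsilon$ is the cost of the cheapest progress against the least favorable ladder. Taking $h=D$ shows that $1\le\Phi_\varepsilon\le n\,c(\varepsilon)$.

A method designed for a single known function needs no simulation, so a lower bound must refer to a class. Ours preserves the counts of good solutions.

**Definition 4** *The class $\mathcal C(J)$ consists of the functions $J'$ having a minimizer whose regions $\sigma'_h$ satisfy, for all real $u$ and all $h$,*
$$|\{J'\le u\}|\le3\,|\{J\le u\}|,\qquad|\{J'\le u\}\cap\sigma'_h|\ge\tfrac12\,|\{J\le u\}\cap\sigma_h|.\tag{4}$$
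*The* minimax effort *$T_\varepsilon(J)$ is the smallest budget with which some method, in the Gaussian model, returns an $\varepsilon$-optimal solution of every $J'\in\mathcal C(J)$ with probability at least $3/4$. The method may be adaptive and randomized, and may know $J$, $\varepsilon$, and $s$.*

Every member of $\mathcal C(J)$ has minimum value $J^*$.

### 2.2 An Ordinal Nested Partitions Method

The only input is a dyadic number $B\ge2$, which sets the budget. Put
$$\Lambda=1+\lg B,\qquad\lambda=\lceil\ln(16(D+1)^2)\rceil,\qquad Q=13(D+1)^3\Lambda^3\lambda^2B,$$
and let $K$ be the smallest odd integer with $K\ge8\ln(8Q)$.

**Definition 5** *For each dyadic $N\le n$, the* sample *$P_N$ consists of $\lambda$ independent uniform draws from every region of size $N$. The draws are generated only when needed and are then kept.*

*For each such $N$ and each dyadic $m\le B$ there is a* list *$(N,m)$, initially empty. When a solution is first entered on this list, it receives a permanent* score *there, the median of $K$ new runs of length $B/m$. The* leaders *of the list are its $3\lambda m$ entries with the smallest scores, or all its entries if there are fewer. Ties are broken by a fixed order.*

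The method starts by entering all of $P_N$ on list $(N,n/N)$, for every $N$ with $n/N\le B$. It then performs $D\Lambda$ iterations of two steps.

1. **Sampling.** Record the current leaders of all lists. Consider each recorded leader of a list $(N,m)$ with $m\ge2$, each region $\sigma$ containing that leader, and each dyadic $N'\le|\sigma|$. If $m'=m|\sigma|/(2N')$ is at most $B$, enter $P_{N'}\cap\sigma$ on list $(N',m')$.

2. **Selection.** For each $N$, and for $m=B,B/2,\dots,2$ in that order, enter the leaders of list $(N,m)$ on list $(N,m/2)$.

The output is the entry with the smallest score among all the lists $(N,1)$.

The method uses simulation output only through comparisons. Step 1 performs both partitioning and backtracking, since $\sigma$ may be smaller or larger than the region in which the leader was found.

## 3 CONVERGENCE ANALYSIS

The main result is the following.

**Theorem 1** *There is an absolute constant $C$ such that, for every $J$, every $s\ge0$, and every $\varepsilon>0$, with $\Phi=\Phi_\varepsilon(J)$,*
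$$\frac{\Phi}{32D\lg(4\Phi)}\ \le\ T_\varepsilon(J)\ \le\ C\,\Phi\,D^3\lg^6(2D\Phi).\tag{5}$$
*The method of Section 2.2 attains the upper bound under condition (1) alone, without knowing $J$, $\varepsilon$, or $s$.*

The upper bound follows from Theorems 2 and 3, and the lower bound from Theorem 4.

### 3.1 Sufficient Simulation Effort

**Theorem 2** *The method uses effort at most $KQ=O(BD^3\lg^6(DB))$. If (1) holds and $B\ge256\,\Phi_\varepsilon(J)$, its output is $\varepsilon$-optimal with probability at least $3/4$.*

*Proof:* Initialization costs at most $\lambda KB$ for each of at most $\Lambda$ values of $N$. In Step 1, fix $N$, $m$, the depth of $\sigma$, and $N'$. The cost is at most
$$3\lambda m\cdot\frac{\lambda|\sigma|}{N'}\cdot\frac{KB}{m'}=6\lambda^2KB.$$
There are at most $(D+1)^2\Lambda^2$ such choices, because $|\sigma|/N'\le B$. Step 2 costs at most $6\lambda KB$ for each of $(D+1)\Lambda$ lists. Summing over the iterations gives at most $KQ$. In particular, at most $Q$ scores are computed.

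Write $\Phi=\Phi_\varepsilon(J)$ and $e_m=2s\sqrt{m/B}$. Consider three events.

- (E1) Every score on every list $(N,m)$ is within $e_m$ of the true value.
- (E2) For all $h$ and dyadic $N\le|\sigma_h|$, some $x\in P_N\cap\sigma_h$ has $J(x)\le v_h(N)$.
- (E3) For all dyadic $N,m$ with $mN\le n$, at most $3\lambda m$ points of $P_N$ have $J<v_0(mN)$.

By Chebyshev's inequality, one run errs by more than $e_m$ with probability at most $1/4$. By Hoeffding's inequality, a new score does so with conditional probability at most $e^{-K/8}$. Hence (E1) fails with probability at most $Qe^{-K/8}\le1/8$.

If the $N$ best points of $\sigma_h$ have $z_i$ members in the $i$-th region of size $N$, then $P_N$ misses them with probability $\prod_i(1-z_i/N)^\lambda\le e^{-\lambda}$. The number of draws with $J<v_0(mN)$ is a sum of independent indicators with mean at most $\lambda m$. By Chernoff's bound it exceeds $3\lambda m$ with probability at most $e^{-\lambda}$. So (E2) or (E3) fails with probability at most $2(D+1)^2e^{-\lambda}\le1/8$. From now on assume that all three events hold.

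Call $(g,k)$ *secured* once we have shown that some point of $\sigma_g$ is a leader of a list $(N,2k)$ and remains one thereafter. Initially nothing is secured. At the start of an iteration define
$$\ell_h=\min\Big\{2^h,\ \min_{(g,k)\text{ secured}}k\,2^{\max\{h-g,0\}}\Big\}.\tag{6}$$
Each sequence in this minimum is dyadic, nondecreasing in $h$, and at most doubles at each step. Also $\ell_0=1$. Thus (6) is a ladder, and there are $h,N$ with $W(h,\ell_h,N)\le\Phi$. Put $M=\ell_h|\sigma_h|/N$, so that $\ell_h\le M\le\Phi\le B$. Let $x$ be the point given by (E2).

After Step 1, $x$ is on list $(N,M)$. If $\ell_h=2^h$, then $M=n/N$ and $x$ was entered at initialization. Otherwise the minimum in (6) is attained by some secured $(g,k)$. The region $\sigma=\sigma_{\min\{g,h\}}$ contains both the corresponding leader and $x$. Step 1, with this region and $N'=N$, enters $x$ on the list with $m'=k|\sigma|/N=M$.

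For dyadic $m\in[\ell_h,M]$ put $\gamma_m=F(mN)-v_h(N)$. Since $m\,c(\gamma_m)\le\Phi\le B/256$,
$$\gamma_m>0,\qquad e_m\le\gamma_m/8.\tag{7}$$
We follow $x$ through Step 2 for $m=M,M/2,\dots,\ell_h$. Suppose that it has reached list $(N,m)$.

*Case 1: $F(mN)>J^*+\varepsilon$.* Any entry $y$, present or future, whose score is no larger than that of $x$ satisfies
$$J(y)\le v_h(N)+2e_m<F(mN)=v_0(mN).$$
By (E3) there are at most $3\lambda m$ such points, including $x$. Hence $x$ is a permanent leader of this list. Moreover $m\ge2$, since $m=1$ would give $\gamma_1=v_0(N)-v_h(N)\le0$. So $x$ is entered on list $(N,m/2)$.

*Case 2: $F(mN)=J^*+\varepsilon$.* The best-scoring entry of list $(N,m)$ has true value at most $J(x)+2e_m$. Step 2 passes the best-scoring entry of each list to the next, and the final choice among the lists with $m=1$ loses at most $2e_1$. The output therefore has value at most
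$$v_h(N)+2(e_m+e_{m/2}+\dots+e_1)\le v_h(N)+7e_m<v_h(N)+\gamma_m=J^*+\varepsilon.$$

Thus either the iteration guarantees success, or Case 1 holds down to $m=\ell_h$. In the latter event $\ell_h\ge2$ and $(h,\ell_h/2)$ becomes secured. The nonnegative integer
$$\sum_{g=0}^D\min\{\lg\ell_g,\lg B\}$$
then decreases by at least one, because $\ell_h\le B$ and no term of the ladder increases. It starts at no more than $D\lg B<D\Lambda$, so Case 2 occurs in some iteration. ∎

Given a budget, one takes the largest $B$ for which $KQ$ fits within it. If $\theta^*$ is the only $\varepsilon$-optimal solution, the most frequent output of $k$ independent repetitions is wrong with probability at most $e^{-k/8}$.

To apply Theorem 2 throughout $\mathcal C(J)$, we show that the index is stable.

**Theorem 3** *If $J'\in\mathcal C(J)$, then $\Phi_\varepsilon(J')\le16\,\Phi_\varepsilon(J)$, where the index of $J'$ is computed at the minimizer in Definition 4.*

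*Proof:* Primes denote quantities belonging to $J'$. By (4), $F'(k')\ge F(k)$ whenever $k'\ge4k$. Also $v'_h(N')\le v_h(N)$ for dyadic $N$ and $N'=\max\{1,N/2\}$.

Given a ladder $\ell'$, the sequence $\ell_h=\max\{1,\ell'_h/8\}$ is a ladder. Choose $h,N$ with $W(h,\ell_h,N)\le\Phi_\varepsilon(J)$. For dyadic $m'\in[\ell'_h,\ell'_h|\sigma_h|/N']$, let $m$ be the point of $[\ell_h,\ell_h|\sigma_h|/N]$ nearest to $m'/8$. Then $m$ is dyadic and $m'\le16m$.

If $m\le m'/8$, then $m'N'\ge4mN$, so $F'(m'N')\ge F(mN)$. Otherwise $m=\ell_h=1$. Since $W$ is finite and $v_0(N)\le v_h(N)$, we then have $F(N)=J^*+\varepsilon\le F'(m'N')$.

In both cases the term of $W'(h,\ell'_h,N')$ at $m'$ is at most 16 times the term of $W(h,\ell_h,N)$ at $m$. ∎

### 3.2 Necessary Simulation Effort

We now turn a ladder into a hard problem. We build a background function on which $\ell_h$ regions look alike at depth $h$, for all $h$ at once. We then improve some values around a random location until (4) holds. Each improvement is hidden among solutions chosen according to the maximizing $m$ in (2).

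**Theorem 4** *Let $\Phi=\Phi_\varepsilon(J)$. In the Gaussian model, every method with budget $T\le\Phi/(32D\lg(4\Phi))$ has success probability at most $11/16$ on some $J'\in\mathcal C(J)$.*

*Proof:* Fix a ladder attaining (3). For each $(h,N)$ let $m(h,N)$ attain the maximum in (2), and write $w(h,N)=W(h,\ell_h,N)$. Then
$$w(h,N)\ge\max\{\Phi,\ |\sigma_h|/N\}.\tag{8}$$
We use the convention $1/\infty=0$.

*The background.* Call the regions of depth $D-1$ *pairs*, and identify them with $\{0,1\}^{D-1}$. Coordinate $i$ is *free* if $\ell_i=2\ell_{i-1}$. A region of depth $h\le D-1$ is a *candidate* if all non-free coordinates of its prefix are zero. There are $\ell_h$ candidates of depth $h$.

Form a binary number from each pair by writing first its non-free coordinates in increasing order of index, and then its free coordinates in decreasing order of index. The *rank* of the pair is this number plus one.

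Suppose that $f$ of the first $h$ coordinates are free, so $\ell_h=2^f$. A pair lies in a candidate of depth $h$ exactly when its first $h-f$ digits vanish, and its last $f$ digits then identify the candidate. Consequently, for $j\le|\sigma_h|/2$,
$$\text{the }j\text{ lowest-ranked pairs of any depth-}h\text{ candidate have rank at most }j\ell_h.\tag{9}$$
Let $J_0$ equal $F(k)$ at both points of the pair of rank $k$. Then $J_0\ge J^*+\varepsilon$, and $|\{J_0\le u\}|\le2|\{J\le u\}|$ for all $u$.

*The random function.* Choose a candidate pair uniformly, and let $\sigma'_0\supset\dots\supset\sigma'_{D-1}$ be the regions containing it. Each $\sigma'_h$ is uniform among the candidates of its depth.

List $\Theta$ as $\theta_1=\theta^*,\theta_2,\dots,\theta_n$ in nondecreasing order of $J$, and let $a_h(k)=|\{\theta_1,\dots,\theta_k\}\cap\sigma_h|$. We mark pairs in steps $k=1,\dots,n$, maintaining the following property: after step $k$, each $\sigma'_h$ contains at least $\lceil a_h(k)/2\rceil$ marked pairs.

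If no region falls short at step $k$, do nothing. Otherwise let $\sigma'_h$ be the deepest one that does. Its requirement has just increased to some number $d$, so it has $d-1$ marked pairs and $J(\theta_k)=v_h(2d-1)$. Let $N$ be dyadic with $N\le2d-1<2N$. Then
$$d\le N\le|\sigma_h|/2,\qquad J(\theta_k)\ge v_h(N).$$
Give this step the *label* $(h,N)$. With $m=m(h,N)$, put
$$j=\min\{mN/\ell_h,\ |\sigma_h|/2\}.$$
The range of $m$ in (2) gives $j\ge N$ and $j\ge mN/(2\ell_h)$.

Among the $j$ lowest-ranked pairs of $\sigma'_h$, mark a uniformly chosen unmarked pair. One exists because $j\ge d$. Choose one of its two points by a fair coin, call this point *planted*, and set $J'=\min\{J_0,J(\theta_k)\}$ there. Every region that fell short did so by one pair and contains $\sigma'_h$, so the property is restored. At points that are never planted, set $J'=J_0$.

Step 1 plants the value $J^*$ in $\sigma'_{D-1}$. This point minimizes $J'$, and we let it form $\sigma'_D$. If $k=|\{J\le u\}|\ge1$, the first $k$ steps plant values at most $u$, which gives the second inequality of (4). Later steps add no point to $\{J'\le u\}$, so this set has at most $2k+k$ points. If $k=0$, the set is empty. Hence $J'\in\mathcal C(J)$ for every outcome of the construction.

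*The information in one observation.* Fix $\theta$ and put $\iota_\theta=1/c(J_0(\theta)-J'(\theta))$. If $\theta$ is planted at a step labeled $(h,N)$, then (9) gives $J_0(\theta)\le F(mN)$. Since the planted value is $\min\{J_0(\theta),J(\theta_k)\}$ and $J(\theta_k)\ge v_h(N)$,
$$\iota_\theta\le\frac1{c(F(mN)-v_h(N))}=\frac m{w(h,N)}.$$

At most $N$ steps have this label, since they have distinct values $d\le N$. Condition on the chosen candidate pair. If $j\ge2N$, each such step marks the pair of $\theta$ with conditional probability at most $2/j$, for a total of at most $2N/j$. If $j<2N$, this total bound is trivial. Marking also requires $\theta\in\sigma'_h$, which has probability at most $1/\ell_h$. Allowing for the coin, $\theta$ is planted with label $(h,N)$ with probability at most $N/(j\ell_h)\le2/m$.

Summing over labels and using (8),
$$E\,\iota_\theta\le\sum_{h,N}\frac2{w(h,N)}\le2D\sum_{i\ge1}\frac1{\max\{\Phi,2^i\}}\le\frac{2D\lg(4\Phi)}{\Phi}=:I.\tag{10}$$
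The coin also ensures that each fixed $\theta$ is planted with probability at most $1/2$.

*Comparison with the background.* Fix an outcome $J'$ and let $H=\{J_0-J'>s\}$. Let $J''$ equal $J_0$ on $H$ and $J'$ elsewhere. Let $A$ be the event that the method simulates a point of $H$ or outputs a planted point.

Only planted points can be $\varepsilon$-optimal for $J'$. Runs on $J'$ and $J''$ can be coupled to agree until a point of $H$ is simulated. The success probability on $J'$ is therefore at most $P_{J''}(A)$.

Let $t_\theta$ be the expected effort spent at $\theta$ under $J_0$, so that $\sum_\theta t_\theta\le T$. The chain rule for relative entropy (Lattimore and Szepesvári, 2020, Lemma 15.1) expresses the divergence of the whole experiment as the sum of the single-observation divergences weighted by $t_\theta$. It gives
$$\mathrm{KL}(P_{J_0}\,\|\,P_{J''})=\tfrac12\sum_{\theta\notin H}t_\theta\iota_\theta .$$
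For $s=0$ both sides vanish. Since $\iota_\theta=1$ on $H$, Pinsker's inequality yields
$$P_{J''}(A)\le P_{J_0}(\text{output is planted})+\sum_\theta t_\theta\iota_\theta+\tfrac12\Big(\sum_\theta t_\theta\iota_\theta\Big)^{1/2}.$$

The run on $J_0$ is independent of the construction. We average over the construction and use (10), Jensen's inequality, and $TI\le1/16$. The mean success probability is at most
$$\tfrac12+TI+\tfrac12\sqrt{TI}\le\tfrac{11}{16}.\qquad∎$$

### 3.3 Partition Quality

Theorem 1 leads to a simple criterion for tractability. Assume that the minimizer is unique and let $\Delta=v_0(2)-J^*$, so that $\Delta$-optimal means optimal. For levels $J^*\le u<u'\le\infty$ define
$$p=\frac{|\{J\le u\}\cap\sigma_h|}{|\sigma_h|},\qquad r=\frac{|\{J\le u\}\cap\sigma_h|}{|\{J<u'\}|}.$$
Here $p$ is the fraction of the region that is good. The number $r$ is the share these solutions form of all good or nearly good solutions. Put
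$$\Gamma_h=\min_{u<u'}\frac{c(u'-u)}{p\,r},\qquad\Gamma=\max\{c(\Delta),\Gamma_0,\dots,\Gamma_D\}.$$

**Theorem 5** *If the minimizer is unique, then $\sqrt\Gamma\le\Phi_\Delta(J)\le8\Gamma^2$. Hence, along any sequence of such problems, $T_\Delta(J)$ is bounded by a polynomial in $D$ if and only if $\Gamma$ is.*

*Proof:* Write $\Phi=\Phi_\Delta(J)$. Let $R$ be dyadic with $2\Gamma\le R<4\Gamma$, and take any ladder. If $\ell_D<R$, then $W(D,\ell_D,1)\le R\,c(\Delta)\le4\Gamma^2$.

Otherwise $\ell_h=R$ for some $h$. Choose $u,u'$ attaining $\Gamma_h$, put $a=|\{J\le u\}\cap\sigma_h|$, and let $N$ be dyadic with $a/2<N\le a$. Then $v_h(N)\le u$. Moreover $RN>\Gamma a\ge a/r=|\{J<u'\}|$, so $v_0(RN)\ge u'$. Therefore
$$W(h,R,N)\le R\,(2/p)\,c(u'-u)\le8\Gamma^2.$$

For the other inequality, note that $F(k)=v_0(k)$ for $k\ge2$. Thus $W(g,1,N)=\infty$ for $N\ge2$, while $W(g,1,1)\ge c(\Delta)$. The constant ladder gives $\Phi\ge c(\Delta)$.

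Now fix $h$ and use the ladder $\ell_g=2^{\max\{g-h,0\}}$. Choose $g,N$ with $W(g,\ell_g,N)\le\Phi$, and put $u=v_g(N)$ and $u'=F(\ell_gN)>u$. At least $N$ points of $\sigma_h$ have $J\le u$, because either $\sigma_g\subseteq\sigma_h$ or $N=1$. Also $|\{J<u'\}|\le\ell_gN$ and $|\sigma_h|\le\ell_g|\sigma_g|$. The two extreme terms of (2) now give
$$c(u'-u)/r\le\ell_g\,c(u'-u)\le\Phi,\qquad1/p\le\ell_g|\sigma_g|/N\le\Phi.$$
Hence $\Gamma_h\le\Phi^2$. The last assertion follows from (5). ∎

The non-overlap sets of Ólafsson and Shi (1999) concern level sets lying entirely inside $\sigma_h$. Theorem 5 shows that an inverse-polynomial share is enough, together with an inverse-polynomial density and resolvable gaps. It also shows that these conditions are necessary in the minimax sense.

Sharper estimates hold in three familiar settings.

**Theorem 6**

*(a) If $g$ solutions have $J\le J^*+\varepsilon/2$, then $\Phi_\varepsilon\le(8/g)\max_k k\,c(F(k)-J^*)$.*

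*(b) Let $q,\eta>0$. Suppose that each $\sigma_h$, $h\ge1$, contains at least $q|\sigma_h|$ solutions that beat everything outside $\sigma_h$ by at least $\eta$. Then $\Phi_\eta\le64\,c(\eta)/q$.*

*(c) Let $\nu>0$, $0<\rho<1$, $d\ge0$, $A\ge1$, and $0<p\le1$. Suppose that, for every $h$, at least $p|\sigma_h|$ solutions of $\sigma_h$ have $J\le J^*+\nu\rho^h$, and at most $A\rho^{-dh}|\sigma_h|$ solutions of $\Theta$ have $J\le J^*+3\nu\rho^h$. Then, for $\varepsilon\le\nu$,*
$$\Phi_\varepsilon\le\frac{8A}{p^2}\Big(\frac{2\nu}{\rho\varepsilon}\Big)^d c(\rho\varepsilon/2).$$

*Proof:* (a) Take $h=0$ and dyadic $N$ with $g/2<N\le g$. Then $F(k)-v_0(N)\ge(F(k)-J^*)/2$, and (2) gives the bound.

(b) For the constant ladder, $W(D,1,1)=c(\eta)$. For any other ladder choose $h$ with $\ell_h=2$, and let $b$ be the minimum of $J$ outside $\sigma_h$. There is a dyadic $N_0>q|\sigma_h|/2$ with $v_0(N_0)\le b-\eta$. Put $N_i=2^iN_0$.

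As long as $v_0(N_i)<b$, we have $N_i\le|\sigma_h|$ and $v_h(N_i)=v_0(N_i)$. The sequence $v_0(N_i)$ reaches $b$ by the time $N_i=2|\sigma_h|$. Since $\sum_{i\ge0}2^{-i/2}<4$, some $i$ with $v_0(N_i)<b$ satisfies $v_0(2N_i)-v_h(N_i)\ge2^{-i/2}\eta/4$. Hence
$$W(h,2,N_i)\le\frac{2|\sigma_h|}{N_i}\cdot16\cdot2^i c(\eta)\le\frac{64\,c(\eta)}q.$$

(c) Let $\bar h$ be the first depth with $\nu\rho^{\bar h}\le\varepsilon/2$, or $D$ if there is none. Then $\nu\rho^h>\rho\varepsilon/2$ for $h\le\bar h$. Let $k_h$ be the smallest dyadic number that is at least $2A\rho^{-dh}/p$. Choose dyadic $N_h>p|\sigma_h|/2$ with $v_h(N_h)\le J^*+\nu\rho^h$.

Given a ladder, let $h\le\bar h$ be the first depth with $\ell_h\ge k_h$. Then $\ell_h=k_h$ and $\ell_hN_h>A\rho^{-dh}|\sigma_h|$. Every gap in $W(h,\ell_h,N_h)$ thus exceeds $2\nu\rho^h>\rho\varepsilon$. If there is no such depth, take $h=\bar h$, where every gap is at least $\varepsilon/2$. In both cases
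$$W(h,\ell_h,N_h)\le k_{\bar h}\,(2/p)\,c(\rho\varepsilon/2).$$
Finally, $k_{\bar h}\le(4A/p)(2\nu/(\rho\varepsilon))^d$. ∎

Part (a) has the form of the bounds for unstructured problems in Audibert, Bubeck, and Munos (2010) and Zhao et al. (2023). Part (b) turns the non-overlap criterion, with a margin, into a bound on the total effort needed to find $\theta^*$. With $p=1$, the hypotheses of (c) follow from the smoothness and counting assumptions of Bartlett, Gabillon, and Valko (2019). The bound then has their order, $\varepsilon^{-d}\max\{1,s^2/\varepsilon^2\}$.

The case $p<1$ goes beyond those assumptions. Start from a function satisfying (c) with $p=1$. Replace its value by $\max J$ wherever the last coordinate differs from that of $\theta^*$, as a hidden feasibility constraint might do. Then (c) holds with $p=1/2$, and its bound grows by a factor of four. Local smoothness, in contrast, now requires $\nu\rho^{D-1}\ge\max J-J^*$. All $2^{D-1}$ regions of that depth then count as near-optimal.

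### 3.4 The Role of Backtracking

Call a method *descending* if it works in stages $h=0,\dots,D$ as follows. In stage $h$ it repeatedly and adaptively picks a region of depth $h$ and evaluates a uniform draw from it. For $h\ge1$ it may pick only subregions of regions picked in stage $h-1$. It returns an evaluated solution. This covers beam search by uniform sampling, with any widths and sample sizes. Such methods cannot attain Theorem 1.

**Theorem 7** *Let $s=0$ and $\varepsilon=1$. For every even $a\ge2$, with $R=2^a$ and $D=4a+1$, there is a function $J$ with $\Phi_1(J)\le4R$ such that every descending method with success probability at least $3/4$ throughout $\mathcal C(J)$ needs a budget of at least $R^{3/2}/4$.*

*Proof:* Write $\theta=(i,b,y,z)$, with blocks of $a$, $1$, $a$, and $2a$ bits. Let $J_0=a+3$ if $b=1$. If $b=0$, let $J_0$ be $a+2$ minus the number of leading zeros of $y$.

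Given $(i^*,y^*,z^*)$, obtain $J$ from $J_0$ by three changes. Set $J=1$ on the region $U$ with prefix $(i^*,0,0^a)$. Set $J=0$ at the point of $U$ with $z=z^*$. Set $J=1/2$ on the region $V$ with prefix $(i^*,1,y^*)$. All choices of the triple give the same counts in (4), so all these functions belong to $\mathcal C(J)$.

Take any ladder, and note that $\ell_{a+1}\le2R$. Suppose that $\ell_h=2R$ for some $h\in[a+1,2a]$. Exactly $R|\sigma_h|+|V|<2R|\sigma_h|$ solutions are as good as the worst point of $\sigma_h$, so $W(h,2R,|\sigma_h|)=2R$.

Otherwise $\ell_{2a+1}\le2R$. If $\ell_{2a+1}\ge4$, then $W(2a+1,\ell_{2a+1},|U|)\le2R$, because only $2|U|$ solutions have $J\le1$. In the remaining case $\ell_a\le2$, and $v_a(|V|)=1/2$ gives $W(a,\ell_a,|V|)\le4R$.

For the lower bound choose the triple uniformly, and let $T$ be the budget. Put $g=a+1+a/2$, and let $V'$ be the region of depth $g$ containing $V$. Run the method on $J_0$ through stage $g$. Each draw has at least $a/2$ uniformly random bits of $y$, so it lies in $U$ with probability at most $R^{-3/2}$. Since $(i^*,y^*)$ is uniform, it lies in $V'$ with probability at most $R^{-3/2}$.

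If neither event ever occurs, the run on $J$ is identical through stage $g$. The region $V'$ is then not picked, so $V$ is never sampled, and success requires evaluating $\theta^*$. That has probability at most $T/R^2$, because until it happens the run agrees with one that does not depend on $z^*$. The success probability is therefore at most $3TR^{-3/2}$. ∎

On the same classes, the method of Section 2.2 needs only $R$ times a power of $\log R$.

## 4 CONCLUSIONS

For balanced binary partitions, the index (3) gives the minimax simulation effort around every performance function, up to logarithmic factors. One ordinal method attains it, and finite second moments over regenerative cycles suffice for that method. For a unique optimum, the index also answers how good a partition must be. Each region containing the optimum must hold a set of good solutions that is neither too sparse within the region nor too small a share of its competitors.

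The result has three limits. The two sides of (5) differ by $D^4$ times powers of $\log(D\Phi)$, and specialized methods have smaller factors on their own classes. The lower bound is proved for Gaussian or noiseless observations. It also concerns the class $\mathcal C(J)$, so structure that the counts (4) do not record, such as additivity, may permit faster methods for a particular $J$.
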